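# Stochastic Coordination with Private Arrival Counts in Heterogeneous Load Balancing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A dispatcher that knows every queue length still does not know how many jobs the other dispatchers are about to send. The SCD policy of Goren, Vargaftik and Moses minimizes a per-round squared imbalance as if the total number of arrivals were known, and then substitutes an estimate. This paper minimizes the same error under the information that the dispatchers actually have.

For $m$ dispatchers with independent, identically distributed arrival counts of finite variance, we find the optimum in closed form. It is exact among policies in which all dispatchers use the same rule and sample destinations independently. For divisible work it is exact among all non-communicating policies, and it extends to non-identical distributions.

In the identically distributed case, SCD has approximation ratio exactly $(m+1)/2$, and no estimator of the total brings this below $(m+1)^2/(4m)$. If the distribution is unknown, a dispatcher can replace it by its own last $k$ counts. For a fixed queue state this gives ratio $1+(m-1)/(2k)$, and every policy with this information has ratio $1+\Omega(m/k)$.

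## 1 Introduction

Large clusters receive their jobs through many dispatchers, which must forward them at once and without consulting each other. If every dispatcher favors the least loaded servers, those servers are flooded. Goren, Vargaftik and Moses proposed *stochastic coordination* as a remedy, first for identical servers [1] and then for heterogeneous ones [2]. Their policy, *stochastically coordinated dispatching* (SCD), draws destinations from the distribution that minimizes the expected squared distance from an ideally balanced state.

That distribution depends on the total number of new jobs, which no dispatcher knows. In SCD each of the $m$ dispatchers estimates the total as $m$ times its own count. These estimates average to the truth, which suggests that their errors offset one another. The design of better estimators is left open in [2].

We ask a question that precedes the choice of an estimator. *What is the best policy for this objective when each dispatcher knows only its own count?* The unknown is now an entire decision rule for each dispatcher, and the best rule for one depends on the rules of the others.

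The answer is simple, and it does not estimate the total. Suppose that work is divisible and that the counts are independent copies of a random variable $A$. Imagine that the dispatchers hand their work to a central scheduler simultaneously and at equal speeds, each stopping when it runs out. When one of them has handed over $u$ units, the scheduler has received, in expectation,

$$g(u)=u+(m-1)\,\mathbb E\min\{A,u\}$$

units. The *rank rule* sends the dispatcher's $u$-th unit to where the scheduler would send its $g(u)$-th unit. The same function $g$ is optimal for all queue lengths and server speeds. A modified $g$ handles the sampled whole jobs of [2].

Our results, all for independent counts of finite variance, are as follows.

* **The optimum.** For identically distributed counts, the rank rule is optimal among policies that, like SCD, use one rule at all dispatchers and sample destinations independently (Theorem 1). For divisible work we solve the problem over all non-communicating policies, even with shared randomness and different distributions (Theorem 2). Given a table of $g$, the running time is that of SCD.
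* **Unknown distributions.** For a common unknown distribution and a fixed queue state, building $g$ from the dispatcher's last $k$ counts gives approximation ratio $1+\frac{m-1}{2k}$ (Theorem 3). The order $m/k$ of the loss is optimal (Theorem 4). In a running system, using the whole history gives expected additive loss $O(1/t)$ in round $t$ (Theorem 5).
* **The limits of estimation.** SCD is precisely the case $k=1$, and its ratio is exactly $\frac{m+1}{2}$. No estimator of the total, even one that knows the distribution, achieves a ratio below $\frac{(m+1)^2}{4m}$. For divisible work the estimator of SCD attains this bound, so it is already a worst-case optimal estimator (Theorem 6).

Optimality refers throughout to the per-round error of [2]. We make no claim of optimal response times.

### 1.1 Related work

Herding under shared load information was studied by Mitzenmacher [3]. Dahlin [4] countered it by water-filling with the expected number of arrivals. One of his variants widens the set of target servers as time passes since the last update. The rank rule widens this set in a similar way, but is driven by a private count. The local-estimation policies of [5, 6] are analyzed for stability and heavy-traffic delay, which are different criteria.

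The closest works are [1, 2], from which we take the model, the error function and the ordering of the servers. Their optimality results assume that the total is known. For the policies that use an estimate, they prove stability and report simulations. We know of no earlier optimality or approximation result for this error with private counts.

Our problem is a static team decision problem in the sense of Radner [7]; see also [8] for such problems in load balancing. That mutual best responses are optimal in a smooth convex team is Radner's principle. Logarithmic regret is known for Gaussian linear-quadratic teams with gradient feedback [9].

The scalar problem to which we reduce the divisible case is classical in reinsurance. Truncation minimizes variance for a given mean (Borch; see [10]), and de Finetti [11] determined how to balance the truncation levels of independent risks (see [12]). What we add in this case is the reduction from $n$ heterogeneous servers to such problems, and the fact that one feasible assignment solves all of them at once.

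## 2 Model

There are $n\ge2$ servers and $m\ge 2$ dispatchers. Server $s$ has rate $\mu_s>0$ and starts the round with queue length $q_s\ge0$. The vectors $q,\mu$ and the number $m$ are known to all. A round has three phases.

1. **Arrivals.** Dispatcher $d$ privately receives $A_d\in\{0,1,\dots\}$ jobs. The counts are independent and have finite variance. Their total is $a$.
2. **Dispatching.** Dispatcher $d$ chooses a probability vector $p^d$ over the servers. In the *sampled* model of [2], each of its jobs draws a destination independently from $p^d$. In the *divisible* model, it sends exactly $A_dp^d_s$ units to server $s$. Server $s$ receives $\bar a_s$ in total.
3. **Departures.** Server $s$ completes work up to a random capacity with mean $\mu_s$.

We treat both models together by setting $\gamma=1$ in the sampled model and $\gamma=0$ in the divisible one. Except in Section 4.2, we consider one round with a fixed $q$.

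Write $\|v\|^2=\sum_s v_s^2/\mu_s$. The *ideal workload* $\mathrm{iwl}$ is the largest solution of $\sum_s(\mu_s\,\mathrm{iwl}-q_s)^+=a$. The objective of [2], averaged also over the arrivals, is

$$\mathrm{Err}_\gamma=\mathbb E\,\|q+\bar a-\mathrm{iwl}\cdot\mu\|^2 .$$

In a *policy*, each $p^d$ is a function of $A_d$ and of a random variable $\omega$ that is independent of the current arrivals. The variable $\omega$ may include shared coins, private coins and past arrivals. A policy is *uniform* if $p^d=P(A_d)$ for a single function $P$, as required in [1].

Let $\mathrm{OPT}_0$ be the least divisible error of any policy. For identically distributed counts, let $\mathrm{OPT}_1$ be the least sampled error of a uniform policy. Both benchmarks may use the distributions. For given $m$, the *approximation ratio* of a policy is the least $\alpha$ such that $\mathrm{Err}_\gamma\le\alpha\,\mathrm{OPT}_\gamma$ for all $n,q,\mu$ and all common distributions of the counts.

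An *estimator policy* computes an estimate $\hat a>0$ of the total from $d$, $A_d$ and $\omega$, with $\hat a\ge1$ in the sampled model. It then chooses $p^d$ to minimize

$$(\hat a-\gamma)\|p\|^2+\sum_s\frac{2q_s+\gamma}{\mu_s}\,p_s. \tag{1}$$

For $\gamma=1$ this is the program of [2], up to an additive constant. For $\gamma=0$ it is water-filling with volume $\hat a$. In either model, SCD is the estimator policy with $\hat a=mA_d$.

## 3 Solving the Coordination Problem

We first split the error into $n-1$ scalar problems. We then solve each one separately and check that the solutions fit together.

### 3.1 Splitting the Error into Layers

Number the servers in non-decreasing order of their *heights* $\ell_s=(q_s+\gamma/2)/\mu_s$, with a common rule for ties. Let $M_j=\sum_{s\le j}\mu_s$. Let $w_j$ be the probability vector that is proportional to $\mu$ on servers $1,\dots,j$ and zero elsewhere. For $1\le j<n$ define

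$$T_j=\sum_{s\le j}\mu_s(\ell_{j+1}-\ell_s),\qquad \kappa_j=\frac1{M_j}-\frac1{M_{j+1}},\qquad C_j(v)=\sum_{s\le j}v_s-\frac{M_j}{\mu_{j+1}}v_{j+1}.$$

Thus $T_j$ is the volume needed to raise the first $j$ servers to the height of the next one. We have $0\le T_1\le\dots\le T_{n-1}$, and we put $T_n=\infty$. Part (a) below is the weighted Helmert decomposition of a sum of squares.

**Lemma 1.**

(a) *For every $v$, $\ \|v\|^2=(\sum_sv_s)^2/M_n+\sum_{j<n}\kappa_jC_j(v)^2$.*

(b) *$C_j(\mu)=0$ and $C_j(q+\frac\gamma2\mathbf 1)=-T_j$.*

(c) *Every probability vector $p$ has $C_j(p)\le1$. If $0=c_0\le c_1\le\dots\le c_n=1$, then $p=\sum_i(c_i-c_{i-1})w_i$ is a probability vector with $C_j(p)=c_j$ for all $j<n$.*

*Proof.* Put $V_j=\sum_{s\le j}v_s$. Expanding the squares gives

$$\frac{V_j^2}{M_j}+\frac{v_{j+1}^2}{\mu_{j+1}}=\frac{V_{j+1}^2}{M_{j+1}}+\kappa_jC_j(v)^2,$$

and summing over $j$ proves (a). Part (b) and the bound $C_j(p)\le1$ follow from the definitions. Finally, $C_j(w_i)$ is $1$ for $i\le j$ and $0$ for $i>j$. ∎

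Given the counts and the vectors $p^d$, let $y=\sum_dA_dp^d$. The conditional expected error is

$$\|q+y-\mathrm{iwl}\cdot\mu\|^2+\gamma\sum_{d}\sum_s\frac{A_d\,p^d_s(1-p^d_s)}{\mu_s}. \tag{2}$$

Hence, when the same vectors are used in both models,

$$\mathrm{Err}_0\le \mathrm{Err}_1\le \mathrm{Err}_0+\mathbb E[a]/\mu_{\min}. \tag{3}$$

**Lemma 2.** *Every policy satisfies $\mathrm{Err}_\gamma=B+\sum_{j<n}\kappa_jJ_j$, where $B$ does not depend on the policy and*

$$J_j=\mathbb E\Big[\Big(T_j-\sum_dA_dC_j(p^d)\Big)^2-\gamma\sum_dA_dC_j(p^d)^2\Big].$$

*For $\gamma=0$ we have $B=\mathbb E\big[\big(\sum_s(q_s-\mu_s\,\mathrm{iwl})^+\big)^2\big]/M_n$.*

*Proof.* Completing the square shows that (2) equals

$$\big\|q+\tfrac\gamma2\mathbf 1+y-\mathrm{iwl}\cdot\mu\big\|^2-\gamma\sum_dA_d\|p^d\|^2$$

plus a term determined by $q,\mu,a$, which vanishes for $\gamma=0$. Apply Lemma 1(a,b) to each norm. The coordinate sums do not depend on the policy. For $\gamma=0$, the coordinate sum of the first vector is $\sum_sq_s+a-M_n\,\mathrm{iwl}=\sum_s(q_s-\mu_s\,\mathrm{iwl})^+$. ∎

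We call $J_j$ the cost of *layer* $j$. In this layer the dispatchers try to fill a gap of size $T_j$, and dispatcher $d$ can contribute at most $A_d$.

The layers show what an estimator does. For $\hat a>\gamma$, minimizing (1) is the same as minimizing $\|q+\frac\gamma2\mathbf 1+(\hat a-\gamma)p\|^2$. By Lemma 1, the minimizer has

$$C_j(p)=\min\Big\{1,\frac{T_j}{\hat a-\gamma}\Big\}. \tag{4}$$

Under divisible SCD, dispatcher $d$ therefore contributes $\min\{A_d,T_j/m\}$. A dispatcher with few jobs falls short of its share, and one with many jobs never makes up the difference. The errors all have the same sign.

### 3.2 The Rank Rule

For $u\ge0$ and an integer $b\ge0$, let

$$\psi_u(b)=\begin{cases}b\,\min\{1,\ u/(b-\gamma)\},& b>\gamma,\\ b,& b\le\gamma.\end{cases}$$

For a distribution $H$ of counts, define

$$g(u)=u+(m-1)\,\mathbb E_H\,\psi_u(A).$$

For $\gamma=0$ this is the function of the Introduction. In both models $g$ is continuous, strictly increasing, unbounded, and linear between consecutive integers. Also $g(0)=\gamma(m-1)\Pr_H[A=1]$.

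**Definition 1 (Rank rule for $H$).** A dispatcher with $b>\gamma$ jobs sets $R=g(U)$, where $U$ is uniform on $[0,b-\gamma]$. In the remaining case $b=\gamma=1$, it takes $R$ uniform on $[0,g(0)]$. It uses the vector $p=\mathbb E\,w_{j(R)}$, where $j(R)=\min\{j:R\le T_j\}$.

For $T\ge0$, write $c_H(b,T)=\Pr[R\le T]$ and $x_H(T)=\mathbb E_H[A\,c_H(A,T)]$, where a count of zero contributes zero. By Lemma 1(c), the rule has $C_j(p)=c_H(b,T_j)$.

**Lemma 3.** *Let $\theta=T-(m-1)x_H(T)$. For every integer $b\ge1$, the value $c_H(b,T)$ minimizes $b(b-\gamma)c^2-2\theta bc$ over $c\le1$.*

*Proof.* Suppose that $T\ge g(0)$, and let $u=g^{-1}(T)$. Then $b\,c_H(b,T)=\psi_u(b)$ for all $b$, so $\theta=u\ge0$. For $b>\gamma$ the minimizer is $\min\{1,u/(b-\gamma)\}$. For $b=\gamma$ the value $1$ is a minimizer. Both agree with $c_H$.

Suppose that $T<g(0)$. Then $\gamma=1$, $c_H(1,T)=T/g(0)$, and $c_H(b,T)=0$ for $b\ge2$. Hence $x_H(T)=T/(m-1)$ and $\theta=0$. For $b\ge2$ the minimizer is $0$, and for $b=1$ the function is identically zero. ∎

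Now let the true counts have a common distribution $F$, and consider a layer with gap $T$. Suppose that the pairs $(A_d,C_j(p^d))$ are independent copies of a pair $(A,c)$. The cost of the layer is then

$$J(c)=T^2+m\big(S-2Tx+(m-1)x^2\big),\qquad x=\mathbb E[Ac],\quad S=\mathbb E[A(A-\gamma)c^2]. \tag{5}$$

The next lemma bounds the loss from designing the rule for $H$ when the truth is $F$.

**Lemma 4.** *Let $c=c_H(A,T)$ and $x=\mathbb E_F[Ac]$. For every bounded function $c'\le1$ of $A$,*

$$J(c)-J(c')\le m(m-1)\big(x-x_H(T)\big)^2.$$

*Proof.* Let $x',S'$ be the moments in (5) for $c'$, and abbreviate $x_H=x_H(T)$. Averaging Lemma 3 over $F$ gives $S-S'\le2(T-(m-1)x_H)(x-x')$. By (5),

$$\frac{J(c)-J(c')}{m(m-1)}\le x^2-x'^2-2x_H(x-x')=(x-x_H)^2-(x'-x_H)^2.\qquad∎$$

**Theorem 1.** *Let the counts have a common distribution $F$. In both models, and for all $q$ and $\mu$, the rank rule for $F$ minimizes the error among uniform policies.*

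*Proof.* A uniform policy has $c'=C_j(P(A))\le1$. With $H=F$, the right side of Lemma 4 is zero. The rank rule thus minimizes every $J_j$, and Lemma 2 completes the proof. ∎

### 3.3 Dispatchers with Different Distributions

For divisible work we can drop both uniformity and the common distribution. The dispatchers should then advance through their work so that their expected shortfalls $h_d(\theta)=\mathbb E(\theta-A_d)^+$ remain equal.

Let $\alpha_d$ be the least possible value of $A_d$, and let $\alpha=\sum_d\alpha_d$. The function $h_d$ is a continuous increasing bijection from $[\alpha_d,\infty)$ to $[0,\infty)$. For $T\ge\alpha$, let $\tau\ge0$ solve

$$\tau+\sum_d\mathbb E\min\{A_d,h_d^{-1}(\tau)\}=T,$$

and set $\theta_d(T)=h_d^{-1}(\tau)$. The left side increases continuously and strictly from $\alpha$ to infinity, so $\tau$ is unique. For $0\le T<\alpha$, set $\theta_d(T)=\alpha_dT/\alpha$.

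Each $\theta_d$ is non-negative and non-decreasing in $T$. Since $\theta-\mathbb E\min\{A_d,\theta\}=h_d(\theta)$, in both cases

$$\theta_d(T)+\sum_{e\ne d}\mathbb E\min\{A_e,\theta_e(T)\}=T. \tag{6}$$

**Theorem 2.** *In the divisible model with independent counts, there is a policy with $A_dC_j(p^d)=\min\{A_d,\theta_d(T_j)\}$ for all $d$ and $j<n$. It minimizes the error among all policies. For identical distributions it is the rank rule.*

*Proof.* For $A_d>0$, the numbers $\min\{1,\theta_d(T_j)/A_d\}$ lie in $[0,1]$ and are non-decreasing in $j$. The policy therefore exists by Lemma 1(c).

Fix a layer with gap $T$, and let $z_d^*=\min\{A_d,\theta_d\}$. Let $z_d\le A_d$ be the contribution of $d$ under any other policy. By independence and (6),

$$\mathbb E\Big[T-\sum_ez_e^*\ \Big|\ A_d,\omega\Big]=\theta_d-z_d^*=(\theta_d-A_d)^+.$$

As $z_d$ is a function of $(A_d,\omega)$, the two layer costs satisfy

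$$J-J^*=\mathbb E\Big[\Big(\sum_d(z_d-z_d^*)\Big)^2\Big]+2\sum_d\mathbb E\big[(\theta_d-A_d)^+(z_d^*-z_d)\big]. \tag{7}$$

Whenever $\theta_d>A_d$ we have $z_d^*=A_d\ge z_d$. Hence $J\ge J^*$ in every layer. For identical distributions, (6) reads $g(\theta_d)=T$. ∎

Theorem 2 and (3) show that, for identical distributions,

$$\mathrm{OPT}_0\le\mathrm{OPT}_1\le\mathrm{OPT}_0+\mathbb E[a]/\mu_{\min}. \tag{8}$$

The theorem also gives a guarantee against arbitrary ways of assigning whole jobs.

**Corollary 1.** *For independent counts with known distributions, the policy of Theorem 2 can be rounded locally to whole jobs. The resulting error is within an additive $\frac m4\sum_s1/\mu_s$ of that of the best non-communicating assignment of whole jobs.*

*Proof.* Every such assignment is a divisible policy, so its error is at least $\mathrm{OPT}_0$. We round by systematic sampling [13]. Dispatcher $d$ forms $Y_s=A_d\sum_{i\le s}p_i^d$, draws a private $U$ uniformly from $[0,1)$, and sends $\lfloor Y_s+U\rfloor-\lfloor Y_{s-1}+U\rfloor$ jobs to $s$. Given $A_d$, this number has mean $A_dp_s^d$ and takes at most two adjacent values. Each dispatcher thus adds at most $1/4$ to the conditional variance of each $\bar a_s$. ∎

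## 4 Putting the Rule to Work

Algorithm 1 implements Definition 1. The table of $g$ does not depend on $q$ or $\mu$, and can be prepared in advance. Line 2 is a single merge of two sorted lists, and line 4 is a suffix sum. The probabilities are therefore computed in $O(n\log n+b)$ time.

> **Algorithm 1: Rank-based dispatching of $b\ge1$ jobs.**
>
> **Input:** $q$, $\mu$, and the values $g(0),\dots,g(b)$.
>
> 1. Sort the servers by $\ell_s$ and compute all $M_j$ and $T_j$. Set $c_0\gets0$ and $c_n\gets1$.
> 2. If $b>\gamma$, then for each $j<n$ set $c_j\gets u/(b-\gamma)$, where $u$ is the largest point of $[0,b-\gamma]$ with $g(u)\le T_j$. Set $c_j\gets0$ if there is no such point.
> 3. If $b=\gamma$, then for each $j<n$ set $c_j\gets1$ if $T_j\ge g(0)$, and $c_j\gets T_j/g(0)$ otherwise.
> 4. For each $s$ set $p_s\gets\mu_s\sum_{j\ge s}(c_j-c_{j-1})/M_j$.
> 5. Dispatch according to $p$.

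### 4.1 Learning the arrivals

From here on the counts are independent across dispatchers and rounds, with a common distribution $F$ that the dispatchers need not know.

A *$k$-window policy* chooses $p^d$ from $q,\mu,m,d$, shared randomness, and the last $k$ counts of dispatcher $d$, including the current one. The *empirical rank rule* is the $k$-window policy that applies the rank rule for the empirical distribution of these $k$ counts.

**Theorem 3.** *For every fixed $q$, in both models, the empirical rank rule satisfies*

$$\mathrm{Err}_\gamma\le\Big(1+\frac{m-1}{2k}\Big)\mathrm{OPT}_\gamma .$$

*In the sampled model this factor is its exact approximation ratio, for all $m\ge2$ and $k\ge1$.*

*Proof.* Fix a layer with gap $T$, and a dispatcher with current count $A$ and empirical distribution $H$. Let $c=c_H(A,T)$ and $c^*=c_F(A,T)$. The dispatchers' windows are independent, so (5) applies to both. Denote the moments by $x,S$ and $x^*,S^*$.

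The counts in a window are exchangeable, so the conditional distribution of $A$ given $H$ is $H$. Consequently $X=\mathbb E[Ac\mid H]$ equals $x_H(T)$, and $Y=\mathbb E[Ac^*\mid H]$ is an average of $k$ independent copies of $Ac^*$. Apply Lemma 3 with $b=A$, compare with the value $c^*$, and take expectations:

$$S-2Tx+2(m-1)\,\mathbb E[X^2]\le S^*-2Tx^*+2(m-1)\,\mathbb E[XY].$$

Since $\mathbb EX=x$ and $\mathbb EY=x^*$, equation (5) gives

$$\begin{aligned}\frac{J(c)-J(c^*)}{m(m-1)}&\le x^2-x^{*2}-2\,\mathbb E[X^2]+2\,\mathbb E[XY]\\&=-(x-x^*)^2-2\operatorname{Var}\Big(X-\frac Y2\Big)+\frac{\operatorname{Var}Y}{2}\ \le\ \frac{\operatorname{Var}(Ac^*)}{2k}.\end{aligned}$$

On the other hand, let $\bar a$ be the assignment made by the rank rule for $F$, which attains $\mathrm{OPT}_\gamma$ by Theorems 1 and 2. By Lemma 1(a,b),

$$\mathrm{OPT}_\gamma\ge\sum_j\kappa_j\,\mathbb E\big[C_j(q+\bar a)^2\big]\ge\sum_j\kappa_j\operatorname{Var}\big(\mathbb E[C_j(\bar a)\mid A_1,\dots,A_m]\big)=m\sum_j\kappa_j\operatorname{Var}\big(A\,c_F(A,T_j)\big).$$

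Summing the layer bounds with weights $\kappa_j$ proves the inequality.

For tightness, take two empty servers with rates $r=1+\frac{m-1}{k}$ and $1$, so that $T_1=(r-1)/2$. Let $A$ be $1$ with probability $\pi$ and $0$ otherwise, and let $\pi\to0$. The error is bounded, and it is zero when no job arrives.

With probability $m\pi+O(\pi^2)$, exactly one job arrives now and all earlier counts in the windows are zero. All other cases with a current arrival have total probability $O(\pi^2)$. In the main case the job's dispatcher has $g(0)=r-1$. It uses $(w_1+w_2)/2$, which picks the slow server with probability $\frac1{2(r+1)}$.

The error is $e=\frac1{r(r+1)}$ if the job goes to the fast server, and $r^2e$ otherwise. Therefore

$$\mathrm{Err}_1=m\pi e\Big(1+\frac{r-1}2\Big)+O(\pi^2).$$

Always choosing the fast server is a uniform policy with error $m\pi e+O(\pi^2)$. ∎

A window of $m$ rounds thus comes within a factor $3/2$ of knowing the distribution. A window of this order is also necessary for any constant factor.

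**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $m\ge2$ and $k\ge1$ and in both models, every $k$-window policy has approximation ratio at least $1+\varepsilon_0m/k$. This holds already for two identical servers.*

*Proof.* See Appendix A. ∎

### 4.2 The running system and its stability

Theorem 3 fixes $q$ before the windows are drawn. In a running system the queues depend on past arrivals, and that multiplicative bound does not apply as stated. The following additive bound allows any such dependence.

**Theorem 5.** *Let $F$ have variance $\sigma^2$. In round $t+1$, where $t\ge1$, let each dispatcher apply the rank rule for the empirical distribution of its own first $t$ counts. In both models, the expected error in this round exceeds the expected value of $\mathrm{OPT}_\gamma$ at the current queue state by at most*

$$\frac{m(m-1)(2\sigma+\gamma)^2}{\mu_{\min}\,t}.$$

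*Proof.* See Appendix B. ∎

The bound does not involve the number of servers, and its sum over rounds grows logarithmically. Strong stability follows from the Lyapunov function used in [2].

**Lemma 5.** *Suppose that the service capacities are i.i.d. over rounds, independent of the arrivals and of finite variance, and that $\mathbb E[a]<M_n$. If each dispatcher always uses the rank rule for some distribution, then from any fixed initial state*

$$\limsup_{t\to\infty}\frac1t\sum_{i<t}\sum_s\mathbb E\,q_s(i)<\infty.$$

*Proof.* Every $p^d$ is a mixture of the vectors $w_j$, and the heights are sorted. Hence

$$\sum_sp^d_s\frac{q_s}{\mu_s}\le\sum_sp_s^d\ell_s\le\frac{\sum_s\mu_s\ell_s}{M_n}\le\frac{\sum_sq_s+n/2}{M_n}.$$

Let $\xi$ be the vector of capacities. The next state $q'=(q+\bar a-\xi)^+$ satisfies

$$\|q'\|^2-\|q\|^2\le\|\bar a-\xi\|^2+2\sum_sq_s(\bar a_s-\xi_s)/\mu_s.$$

Given the past, the right side has expectation at most $K-2(1-\mathbb E[a]/M_n)\sum_sq_s$ for a constant $K$. Summing over rounds proves the claim. ∎

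## 5 Evaluating SCD and Other Estimators

**Corollary 2.** *SCD is the empirical rank rule with $k=1$. In the sampled model its approximation ratio is exactly $(m+1)/2$.*

*Proof.* Let $H$ be concentrated on $b$. If $b>\gamma$, then $g(u)=u\,\frac{mb-\gamma}{b-\gamma}$ on $[0,b-\gamma]$. If $b=\gamma=1$, then $g(0)=m-1$. In both cases $R$ is uniform on $[0,mb-\gamma]$, which gives (4) with $\hat a=mb$. Now apply Theorem 3. ∎

A better estimate cannot remove the linear loss. By (4), one number $\hat a$ fixes a dispatcher's contribution to all layers, while different layers may call for different numbers.

**Theorem 6.** *In both models, every estimator policy has approximation ratio at least $\frac{(m+1)^2}{4m}$, already on three servers. This holds even if the estimates depend on $F$, $q$, $\mu$, the dispatcher's identity and shared randomness. In the divisible model, SCD has exactly this ratio.*

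*Proof.* The lower bound is proved in Appendix C. For the upper bound, fix a layer with gap $T$. Let $y=(T/m-A)^+$ be the amount by which an SCD dispatcher falls short of $T/m$. Let $y^*=T/m-z^*$, where $z^*\le A$ is the optimal contribution. Then $y^2\le yy^*$.

Let $u,v$ be the mean and standard deviation of $y$, and let $u_*,v_*$ be those of $y^*$. The layer costs are $J=m(mu^2+v^2)$ and $J^*=m(mu_*^2+v_*^2)$. By Cauchy–Schwarz,

$$u^2+v^2\le\mathbb E[yy^*]\le uu_*+vv_*\le\sqrt{u^2/m+v^2}\,\sqrt{mu_*^2+v_*^2}.$$

If $J>0$, it follows that

$$\frac{J}{J^*}\le\frac{(mu^2+v^2)(u^2+mv^2)}{m(u^2+v^2)^2}\le\frac{(m+1)^2}{4m}.$$

The last step is the AM–GM inequality, used as in the proof of Kantorovich's inequality. Since $B\ge0$, Lemma 2 gives the same bound for the error. ∎

## 6 Discussion

The squared imbalance of [2] splits into layers, and one monotone rule is optimal in all of them. This makes the problem with private counts exactly solvable at the computational cost of SCD. It also identifies SCD as the one-sample version of the optimal rule. The worst-case loss of SCD is linear in the number of dispatchers, and removing it requires ranks that vary nonlinearly within a batch.

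Several questions remain.

1. When the distributions are both different and unknown, can the thresholds of Theorem 2 be learned from the public queue lengths?
2. The best uniform policy for whole jobs may correlate the destinations within a batch. Corollary 1 approximates it additively. Can it be found exactly in near-linear time?
3. How much of the gain in per-round error carries over to steady-state response times?

## A Proof of Theorem 4

We use Le Cam's two-point method. Take $\mu=(1,1)$ and $q=(0,T)$, where $T$ is a large integer. There is one layer, with gap $T$ and weight $1/2$. Set

$$\delta=2^{-10},\qquad \beta=\sqrt{\frac{\min\{m,k\}}k},\qquad \pi_0=\frac{\delta}{\min\{m,k\}},\qquad \pi_1=(1+\beta)\pi_0 .$$

Note that $\beta\le1$ and $\pi_0\beta^2=\delta/k$. Let $\theta_i=T/(1+(m-1)\pi_i)$ and $K=\lceil\theta_0\rceil\le2\theta_0$. Under $F_i$, a count is $K$ with probability $\pi_i$ and $0$ otherwise.

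**Reduction to one layer.** In the divisible model under $F_i$, the optimal contribution is $z_d^*=\theta_i\mathbf 1\{A_d=K\}$. Its layer cost is

$$V_i=\theta_i^2(1-\pi_i)\big(1+(m-1)\pi_i\big).$$

Since $\sum_dz_d^*\le a$, we have $B=\frac12\mathbb E[((T-a)^+)^2]\le V_i/2$. Thus $\mathrm{OPT}_0\le V_i$.

A $k$-window policy contributes $z_d=\zeta_d\mathbf 1\{A_d=K\}$, where $\zeta_d\in[-K,K]$ is a function of the shared randomness and the $k-1$ earlier counts of $d$. The last sum in (7) vanishes, so

$$\mathrm{Err}_0-\mathrm{OPT}_0=\frac{\Delta_i}2,\qquad \Delta_i=\mathbb E_i\Big[\Big(\sum_d(\zeta_d-\theta_i)\mathbf 1\{A_d=K\}\Big)^2\Big].$$

It suffices to show that $\Delta_i/V_i=\Omega(m/k)$ for some $i$, uniformly in $T$. This also covers the sampled model. Indeed, by (3) and (8), passing to that model changes the errors by $O(T)$, while $V_i=\Theta(T^2)$ as $T\to\infty$.

**Two bounds on $\Delta_i$.** Let $\zeta$ be $\zeta_d$ for a uniformly random $d$. Then

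$$\Delta_i\ge m^2\pi_i^2(\mathbb E_i\zeta-\theta_i)^2,\qquad \Delta_i\ge m\pi_i(1-\pi_i)\,\mathbb E_i[(\zeta-\theta_i)^2]. \tag{9}$$

The first bound is Jensen's inequality. For the second, condition on the shared randomness. The summands become independent, and each has variance at least $\pi_i(1-\pi_i)$ times the conditional mean of $(\zeta_d-\theta_i)^2$.

The Kullback–Leibler divergence of $F_1$ from $F_0$ is at most $\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le2\delta/k$. Over $k-1$ counts it is at most $2\delta$. By Pinsker's inequality, the two distributions of $\zeta$ have total variation distance at most $\sqrt\delta=1/32$. With $\nu=(m-1)\pi_0$, we also have

$$\theta_0-\theta_1\ge\frac{\beta\nu}{1+2\nu}\,\theta_0 .$$

**Case 1: $\nu\ge1$.** Here $k<m$, so $\beta=1$ and $\theta_0-\theta_1\ge\theta_0/3$. Moreover, $|\mathbb E_0\zeta-\mathbb E_1\zeta|\le2K/32\le\theta_0/8$. Hence $|\mathbb E_i\zeta-\theta_i|\ge\theta_0/10$ for some $i$. Since $V_i\le2m\pi_i\theta_0^2$, the first bound in (9) gives

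$$\frac{\Delta_i}{V_i}\ge\frac{m\pi_i}{200}\ge\frac{\delta m}{200k}.$$

**Case 2: $\nu<1$.** Since $\nu\ge\delta/2$, we have $\theta_0-\theta_1\ge\beta\delta\theta_0/6$. Integrate the inequality $(x-\theta_0)^2+(x-\theta_1)^2\ge(\theta_0-\theta_1)^2/2$ against the minimum of the two distributions of $\zeta$, which has mass at least $31/32$. This shows that $\mathbb E_i[(\zeta-\theta_i)^2]\ge(\theta_0-\theta_1)^2/5$ for some $i$. Since $V_i\le3(1-\pi_i)\theta_0^2$, the second bound in (9) gives

$$\frac{\Delta_i}{V_i}\ge\frac{m\pi_0\beta^2\delta^2}{540}=\frac{\delta^3m}{540k}.\qquad∎$$

## B Proof of Theorem 5

Condition on the first $t$ rounds. This fixes $q$ and the empirical distributions $H_d$, and the new counts remain independent with distribution $F$.

Consider a layer with gap $T$. Let $c_d=c_{H_d}(A,T)$, with moments $x_d,S_d$ as in (5). The cost of the layer is

$$T^2+\sum_d(S_d-2Tx_d)+\sum_{d\ne e}x_dx_e\le\frac1m\sum_dJ(c_d),$$

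because $\sum_{d\ne e}x_dx_e\le(m-1)\sum_dx_d^2$. By Lemma 4, it exceeds the optimal cost by at most $(m-1)\sum_d(x_d-x_{H_d}(T))^2$.

The proof of Lemma 3 shows that the function $b\mapsto b\,c_{H_d}(b,T)$ is either some $\psi_u$, or $\psi_0$ times a number in $[0,1]$. Also, $\psi_u$ is linear in $u$ between consecutive integers. Thus, for every $T$,

$$|x_d-x_{H_d}(T)|\le\eta_d,\qquad \eta_d=\sup_{u=0,1,\dots}\big|\mathbb E_{H_d}\psi_u-\mathbb E_F\psi_u\big|.$$

Since $\sum_j\kappa_j\le1/\mu_{\min}$, the excess error is at most $\frac{m-1}{\mu_{\min}}\sum_d\eta_d^2$, whatever $q$ is. It remains to prove that $\mathbb E[\eta_d^2]\le(2\sigma+\gamma)^2/t$.

**The divisible model.** Reveal a count $A$ through the values $\min\{A,v\}$ for $v=0,1,\dots$. For a function $f$, the resulting martingale increment from $v$ to $v+1$ is

$$D_vf=\mathbf 1\{A\ge v\}\big(\mathbf 1\{A>v\}-\Pr[A>v\mid A\ge v]\big)\big(\mathbb E[f(A)\mid A>v]-f(v)\big),$$

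and it is zero if $\Pr[A>v]=0$.

Put $s_v=\mathbb E(A-v)^+$. For the identity function the last factor is $s_v/\Pr[A>v]$. For $f=\min\{\cdot,u\}$ and $v<u$ it is $(s_v-s_u)/\Pr[A>v]$. Hence

$$\min\{A,u\}-\mathbb E\min\{A,u\}=\sum_{v<u}\Big(1-\frac{s_u}{s_v}\Big)D_v(\mathrm{id}),$$

where the coefficients are taken to be $1$ if $s_u=0$. They lie in $[0,1]$ and are non-increasing in $v$.

Average this identity over the dispatcher's $t$ counts. Let $Z_v$ be the conditional expectation of their mean given their truncations at $v$, minus $\mathbb EA$. Then $Z_0=0$, and the averages of $D_v(\mathrm{id})$ are the increments of the martingale $Z$. Summation by parts gives

$$\big|\mathbb E_{H_d}\min\{A,u\}-\mathbb E_F\min\{A,u\}\big|\le\sup_v|Z_v|\quad\text{for all integers }u\ge0.$$

By Doob's $L^2$ inequality, $\mathbb E\sup_vZ_v^2\le4\sup_v\mathbb E Z_v^2\le4\sigma^2/t$. This is the required bound for $\gamma=0$.

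**The sampled model.** Here $\psi_u(b)=\min\{b,u+1\}-\phi_u(b)$, where $\phi_u(b)=(1-\frac u{b-1})^+$ for $b\ge2$ and $\phi_u(0)=\phi_u(1)=0$.

The function $\phi_u$ is non-decreasing with values in $[0,1]$. Therefore $|\mathbb E_{H_d}\phi_u-\mathbb E_F\phi_u|$ is at most the largest difference $W$ between the distribution functions of $H_d$ and $F$. The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\Pr[W>x]\le2e^{-2tx^2}$, and so $\mathbb E[W^2]\le1/t$. Since $\eta_d\le\sup_v|Z_v|+W$, we obtain $\mathbb E[\eta_d^2]\le(2\sigma+1)^2/t$. ∎

## C Proof of the Lower Bound in Theorem 6

Fix $m$, let the integer $L$ tend to infinity, and put $N=2L^3$. Take

$$\mu=\Big(1,\,1,\,\frac1L\Big),\qquad q=\Big(0,\ mN,\ \frac{3mN}{2L}\Big),$$

and let each count be $N$ or $3N$ with equal probability. In the divisible model,

$$T_1=mN,\qquad T_2=2mN,\qquad \kappa_1=\frac12,\qquad \kappa_2=\frac1{4L+2}.$$

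**The optimum.** Since $a\ge mN$, only the third server can lie above the ideal workload, and $B=O(N^2/L^2)$. In layer 1, every dispatcher contributes $N$ and the cost is zero. In layer 2, equation (6) gives $\theta=\frac{3m+1}{m+1}N$, and the cost is $m^2N^2/(m+1)$. Also $\mathbb E[a]/\mu_{\min}=2mNL=o(\kappa_2N^2)$. By (8), in both models,

$$\mathrm{OPT}_\gamma=(1+o(1))\,\kappa_2\,\frac{m^2N^2}{m+1}. \tag{10}$$

**An estimator policy.** In the sampled model the servers have the same order, and the gaps are $mN$ and $2mN+L-1$. By (4), in either model, every vector chosen by an estimator policy satisfies

$$C_2(p)\le\rho\,C_1(p),\qquad \rho=2+\frac{L}{mN}.$$

This includes the case $\hat a=\gamma=1$, in which $p=w_1$.

By (3), it suffices to bound the divisible error of these vectors from below. Let $J_1,J_2$ be their divisible layer costs, so that the error is at least $\kappa_1J_1+\kappa_2J_2$. We may assume that the policy has a finite approximation ratio. Then (10) gives $J_1=O(N^2/L)$.

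For fixed $\omega$, let $z_j^d(b)$ be the contribution of dispatcher $d$ to layer $j$ when it has $b$ jobs. Put $D_d=z_1^d(3N)-z_1^d(N)$. The conditional variance of the total contribution to layer 1 is $\frac14\sum_dD_d^2$. Hence $\mathbb E\sum_dD_d^2\le4J_1=o(N^2)$.

In layer 2 we have

$$z_2^d(N)\le N,\qquad z_2^d(3N)\le\rho\,z_1^d(3N)\le\rho\,(N+|D_d|).$$

Let $G\sim\mathrm{Bin}(m,\frac12)$ be the number of dispatchers with $N$ jobs. Then

$$2mN-\sum_dz_2^d(A_d)\ \ge\ GN-(\rho-2)mN-\rho\sum_d|D_d|.$$

The last two terms have $L^2$ norm $o(N)$. Since $G\ge0$, the triangle inequality gives

$$J_2\ge(1-o(1))\,N^2\,\mathbb E[G^2]=(1-o(1))\,\frac{m(m+1)}4N^2 .$$

Dividing $\kappa_2J_2$ by (10) and letting $L\to\infty$ gives the ratio $\frac{(m+1)^2}{4m}$. ∎
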